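# Temporal Difference Learning with Neural Networks Has No Implicit Regularizer in General

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized network can represent a value function in infinitely many ways. Stochastic gradient descent with label noise chooses among exact fits by decreasing an implicit regularizer. We show that temporal difference (TD) learning has no such regularizer in general, even on-policy. By following the solution nearest to the current weights, we derive the drift of TD along the solution set for any smooth network with a nonsingular tangent kernel, under Markovian sampling. The drift is the sharpness gradient known from regression plus a Lie-bracket term. For a two-layer linear network on a cycle of states, this term destabilizes every rest point above an exact discount threshold and creates attracting periodic orbits. With learning rates of order $t^{-\beta}$, $0<\beta<1$, and a wide Gaussian initialization, the values then converge with high probability, while the weights converge if and only if $\beta>1/2$. Non-convergence also occurs for tanh and GeLU networks of every width $m\ge2$.

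## 1. Introduction

Temporal difference learning (Sutton, 1988) is the standard way of evaluating a policy from a single trajectory. In modern applications it trains a network with many more parameters than the data determine. The Bellman equation then fixes the values at the visited states, and the algorithm decides the features and the predictions elsewhere.

The classical theory concerns the values. On-policy TD converges with linear approximation (Tsitsiklis & Van Roy, 1997; Bhandari et al., 2018). It can diverge for a specially built nonlinear model (Tsitsiklis & Van Roy, 1997), and Brandfonbrener & Bruna (2020) gave geometric conditions that prevent this. For wide networks, guarantees are available near initialization (Cai et al., 2019; Agazzi & Lu, 2021; Tian et al., 2023), and a mean-field Langevin version has been studied recently (Settai et al., 2026).

Our starting point is the subspace analysis of Ke, Wen & Zhang (2024). They split the weights into the range and the kernel of the feature covariance matrix, and compare each iterate $\theta^t$ with a solution $\theta^t_*$ that has the same kernel component. This moving comparator removes the kernel from the error recursion and yields a fast rate. Where the comparator itself goes is irrelevant to their problem, but it is exactly the implicit bias of TD.

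For regression, this motion is understood. With label noise, stochastic gradient descent (SGD) decreases the mean squared norm of the network gradient along the set of exact fits (Blanc et al., 2020; Damian et al., 2021). Li, Wang & Arora (2022) obtained the limiting dynamics for general independent noise from a theorem of Katzenberger (1991), and later work treats adaptive methods (Zhang et al., 2026). Cycling of SGD was suggested by Chaudhari & Soatto (2018), observed by Damian et al., and proved by Li, Wang & Arora for a loss and a noise designed for that purpose. Noise equilibria and diffusion in linear networks were studied by Ziyin et al. (2024) and Pashakhanloo & Koulakov (2023).

Much less is known for TD, although features are observed to keep changing during long runs (Kumar et al., 2021). The closest work is Kumar et al. (2022). For TD with added Gaussian noise, and under spectral assumptions, they argue that a stable solution must be stationary for an expression that they call the implicit regularizer of TD. That expression contains a stop-gradient and a covariance frozen at the solution being tested. It therefore does not show that anything decreases, or that a stable solution exists. To our knowledge the following question has remained open.

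> *Does the sampling noise of neural TD learning decrease some regularizer along the solution set, and does it bring the weights to rest?*

We answer both parts in the negative. Table 1 compares the settings, and our contributions are as follows.

- We find the drift of the comparator and prove that TD follows it along one Markovian trajectory, without projection. For polynomially decaying learning rates, the estimates hold simultaneously at all times (Theorem 3.4).
- For two-layer linear networks, we identify all rest points and give a spectral criterion under which TD does not approach them (Theorem 4.1). On a cycle we find the exact threshold and the periodic attractor that appears above it (Theorem 4.2).
- We prove that no regularizer exists for standard smooth activations. For tanh, predictions at new inputs also fail to converge (Theorem 4.3).

| | Method | Randomness | Motion along the solution set |
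|---|---|---|---|
| Blanc et al. (2020), Damian et al. (2021) | SGD | label noise | decreases sharpness |
| Li, Wang & Arora (2022) | SGD | independent | limiting dynamics; a designed cycle |
| Kumar et al. (2022) | TD | added Gaussian | necessary condition for rest |
| Ke et al. (2024) | TD | Markovian | factored out |
| This paper | TD | Markovian | explicit drift; no regularizer for two-layer networks |

*Table 1. What is known about the direction that the training error does not see.*

The proofs combine the moving comparator with classical tools: the Poisson equation (Benveniste et al., 1990), perturbed test functions (Kushner & Yin, 2003), and attractor arguments (Benaïm, 1999).

## 2. Preliminaries

A fixed policy induces an irreducible Markov chain on $\{1,\dots,n\}$ with transition matrix $P$ and stationary law $\mu$. Action values are covered by treating state-action pairs as states. Rewards are bounded, and the law of $(r_t,s_{t+1})$ given the history $\mathcal F_t$ depends only on $s_t$. Let $v\in\mathbb R^n$ be the value function for a discount $\gamma\in[0,1)$.

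A model is a smooth map $V:\mathbb R^p\to\mathbb R^n$. We write
$$J=DV,\qquad X=J^\top,\qquad K=JX,\qquad e(\theta)=V(\theta)-v .$$
The columns of $X$ are $X_s=\nabla V_s$, and $K$ is the tangent kernel.

> **Algorithm 1. TD learning with Markovian sampling.** Given $\theta^0$ and $s_0$, for $t=0,1,\dots$:
>
> 1. Observe $(r_t,s_{t+1})$ and set $\delta_t=r_t+\gamma V_{s_{t+1}}(\theta^t)-V_{s_t}(\theta^t)$.
> 2. Set $\theta^{t+1}=\theta^t+\eta_t\delta_t\nabla V_{s_t}(\theta^t)$.

With coordinate vectors $\mathbf 1_s$, the update reads
$$\theta^{t+1}=\theta^t+\eta_tX(\theta^t)\zeta_t,\qquad \zeta_t=\xi_t-\hat A_te(\theta^t),\tag{1}$$
where
$$\xi_t=(r_t+\gamma v_{s_{t+1}}-v_{s_t})\mathbf 1_{s_t},\qquad \hat A_t=\mathbf 1_{s_t}(\mathbf 1_{s_t}-\gamma\mathbf 1_{s_{t+1}})^\top .$$
The Bellman equation gives $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Let $A$ and $\Sigma$ be the stationary means of $\hat A_t$ and $\xi_t\xi_t^\top$. Then $A=\operatorname{diag}(\mu)(I-\gamma P)$, and $A+A^\top\succ0$ because $P$ is nonexpansive in $L^2(\mu)$.

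The *mean ODE* is $\dot\theta=-XAe$. We use two clocks,
$$T_k=\sum_{t<k}\eta_t,\qquad \tau_k=\sum_{t<k}\eta_t^2 .$$

## 3. The Kernel Drift of Neural Temporal Difference Learning

### 3.1. Basic Settings and Assumptions

The following assumption is in force throughout.

**Assumption 3.1.** The TD error at $v$ has positive variance in every state, that is, $\Sigma\succ0$.

We work near the set of regular solutions
$$\Xi=\{\theta:V(\theta)=v,\ K(\theta)\succ0\}.$$
This is a manifold. Its tangent space is the kernel of the feature covariance $J^\top\operatorname{diag}(\mu)J$, and the projector onto that kernel is $P_{\mathcal K}=I-XK^{-1}J$.

Put $G=AK$. Since $KG+G^\top K\succ0$, all eigenvalues of $G$ have positive real part. Hence $\mathcal L(Y)=GY+YG^\top$ is invertible, and $\mathcal L^{-1}$ preserves positive semidefiniteness. Define
$$M=G\mathcal L^{-1}(\Sigma),\qquad \mathcal B(Y)=P_{\mathcal K}\sum_{s,s'}Y_{ss'}\,DX_s[X_{s'}],\qquad F=-\mathcal B(M).\tag{2}$$
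Here $DX_s[X_{s'}]=\nabla^2V_s\nabla V_{s'}$. The definition of $M$ gives
$$M+M^\top=\Sigma,\qquad GM+MG^\top=G\Sigma.\tag{3}$$

We call $F$ the *kernel drift* and write $\varphi_\tau$ for its flow on $\Xi$. An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods in $\Xi$.

**Definition 3.2.** An *implicit regularizer* is a continuous function on $\Xi$ that strictly decreases along every nonconstant orbit of $F$.

This definition is permissive. The function may depend on the chain, the rewards and the architecture, and $F$ need not be its gradient in any metric. A nonempty compact invariant set without zeros of $F$ still rules it out, because the function would attain a minimum there.

### 3.2. The Motion of the Comparator

We first adapt the comparator of Ke et al. (2024) to a curved solution set.

**Proposition 3.3.** Near any compact $\mathcal C\subset\Xi$ there are smooth coordinates $\theta_*=\Pi(\theta)\in\Xi$ and $z\in\mathbb R^n$ such that $\theta=\theta_*+X(\theta_*)z$. With coefficients evaluated at $\theta_*$,
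$$e(\theta)=Kz+O(\|z\|^2),\qquad D\Pi(\theta)X(\theta)\zeta=\mathcal B(\zeta z^\top)+O(\|z\|^2\|\zeta\|).\tag{4}$$

*Proof.* The map $(\theta_*,z)\mapsto\theta_*+X(\theta_*)z$ is injective on $\mathcal C\times\{0\}$. Its derivative there is invertible because $JX$ is. It is therefore a diffeomorphism near this compact set, and $D\Pi=P_{\mathcal K}$ on $\Xi$.

The first formula is Taylor's theorem. For the second, $\Pi$ is constant when only $z$ varies, so $D\Pi(\theta)X(\theta_*)=0$. It remains to apply $D\Pi(\theta)=P_{\mathcal K}+O(\|z\|)$ to
$$(X(\theta)-X(\theta_*))\zeta=\sum_{s,s'}\zeta_sz_{s'}DX_s[X_{s'}]+O(\|z\|^2\|\zeta\|).\qquad\square$$

Formula (4) explains (2). The range coordinate $z$ fluctuates with covariance close to $\eta\mathcal L^{-1}(\Sigma)$, so $\zeta z^\top$ averages to about $-\eta M$. The next theorem makes this precise. It is proved in Appendix A.

**Theorem 3.4.** For every compact $\mathcal C\subset\Xi$ there are $\rho,\bar\eta,c,C>0$ with the following property. Let $\mathcal U$ be the closed $\rho$-neighborhood of $\mathcal C$. Let $\theta^0\in\mathcal U$, $0<\eta_0\le\bar\eta$ and $0\le\eta_t-\eta_{t+1}\le\bar\eta\eta_t^2$. Set
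$$d_0=\|\theta^0-\theta^0_*\|,\qquad \Delta_k=d_0e^{-cT_k}+\eta_k^{1/5}.$$
Fix a horizon $\bar t\le\infty$. With probability at least $1-C\sum_{k<\bar t}\exp(-\eta_k^{-1/5})$, for all $k\le j\le\bar t$ such that $\theta^0,\dots,\theta^{j-1}\in\mathcal U$,
$$\|\theta^j-\theta^j_*\|\le C\Delta_j,\qquad \Big\|\theta^j_*-\theta^k_*-\sum_{t=k}^{j-1}\eta_t^2F(\theta^t_*)\Big\|\le C(1+\tau_j-\tau_k)\Delta_k.\tag{5}$$
As long as the flow line from $\theta^k_*$ also stays in $\mathcal U$,
$$\|\theta^j-\varphi_{\tau_j-\tau_k}(\theta^k_*)\|\le Ce^{C(\tau_j-\tau_k)}\Delta_k.\tag{6}$$

Constant learning rates are allowed in Theorem 3.4. In the remaining results we take $\eta_t=\eta(t+t_0)^{-\beta}$, with $\eta>0$ and $\beta\in(0,1)$ fixed. "With high probability" means with probability tending to one as $t_0\to\infty$.

**Corollary 3.5.** Suppose the mean ODE from $\theta^0$ converges to $\bar\theta\in\Xi$.

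(a) If $\beta>1/2$, then $\theta^t$ converges to a point of $\Xi$ with high probability.

(b) Let $\beta\le1/2$, and let $\bar\theta$ lie in the basin of an attractor $\mathcal A$. With high probability, the iterates stay in a bounded set independent of $t_0$, and their limit points form a forward-invariant subset of $\mathcal A$. The initial points covered by this statement include a neighborhood of $\mathcal A$ in $\mathbb R^p$.

(c) Let $\beta\le1/2$. Almost surely, if $\theta^t$ converges to a point of $\Xi$, that point is a zero of $F$.

To interpret $F$, let $R=\frac14\operatorname{tr}(\Sigma K)$ be the noise-weighted sharpness. By (3), $\Omega=M-\Sigma/2$ is antisymmetric. Writing $[X_s,X_{s'}]=DX_{s'}[X_s]-DX_s[X_{s'}]$, we obtain
$$F=-P_{\mathcal K}\nabla R+P_{\mathcal K}\sum_{s<s'}\Omega_{ss'}[X_s,X_{s'}].\tag{7}$$

By (3) again, $\Omega=0$ exactly when $G\Sigma$ is symmetric. This holds for $\gamma=0$ with constant noise variance, which recovers the regression result. The brackets vanish for the commuting parameterizations of Li, Wang, Lee & Arora (2022), such as diagonal linear networks. For those models, $R$ is an implicit regularizer for every chain and discount. We next show that fully connected layers behave differently.

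## 4. Non-convergence of TD Learning with Two-layer Networks

Consider the network $x\mapsto\sum_{j=1}^ma_j\sigma(w_j^\top x)$ with one-hot inputs $x=\mathbf 1_s$ and both layers trained. We begin with $\sigma(y)=y$ and $v\ne0$.

Let $U$ be the $(n+1)\times m$ matrix with columns $u_j=(a_j,w_j)$, and let $\alpha=\sum_ja_j^2$. Every solution has $\alpha>0$ and
$$K=\alpha I+\frac{vv^\top}{\alpha}+S,\qquad S:=\sum_jw_jw_j^\top-\frac{vv^\top}{\alpha}\succeq0 .$$
Thus $\Xi=V^{-1}(v)$. The minimizers of $R$ on $\Xi$ form the set
$$\Xi_\flat=\{\theta\in\Xi:\ S=0,\ \alpha=\alpha_\flat\},\qquad \alpha_\flat^2=v^\top\Sigma v/\operatorname{tr}\Sigma .$$
On this set $M$ takes a single value $M_\flat$. Define
$$N_\flat=M_\flat+v(M_\flat v)^\top/\alpha_\flat^2 .$$

**Theorem 4.1.** For the linear network on any chain, the following hold.

(a) The zeros of $F$ are exactly the points of $\Xi_\flat$. If all eigenvalues of $N_\flat$ have positive real part, then $\Xi_\flat$ is an attractor.

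(b) Suppose $U^0$ has rank $n+1$ and the mean ODE from $U^0$ converges to a point of $\Xi$. With high probability, the weights stay bounded and $V(\theta^t)\to v$. If in addition $\beta\le1/2$ and $N_\flat$ has an eigenvalue with negative real part, then with high probability
$$\limsup_{t\to\infty}\operatorname{dist}(\theta^t,\Xi_\flat)>0,\qquad\text{and }\theta^t\text{ does not converge.}$$

(c) Let $U^0$ have independent centered Gaussian entries of variance $m^{-1/2}$, which is the tangent-kernel scaling. Then the conditions on $U^0$ in (b) hold with probability tending to one as $m\to\infty$.

The unstable case occurs in a very simple environment. The *cycle problem* has $n\ge5$ states and $s_{t+1}=s_t+1 \bmod n$. Its value function is $v_s=\varepsilon\cos(2\pi s/n)$, with $\varepsilon>0$. The reward at $s$ is $v_s-\gamma v_{s+1}$ plus i.i.d. bounded centered noise of variance $\varsigma^2>0$. Set
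$$\kappa=\frac{\gamma\sin(2\pi/n)}{1-\gamma\cos(2\pi/n)},\qquad \kappa_c=\sqrt{\frac{n+1}{n-1}} .$$
For each $n\ge5$, we have $\kappa>\kappa_c$ when $\gamma$ is close to one. For $n=8$, any $\gamma\ge0.76$ suffices.

**Theorem 4.2.** Consider the linear network of width $m\ge2$ on the cycle problem.

(a) If $\kappa<\kappa_c$, then $\Xi_\flat$ is an attractor. If $\kappa>\kappa_c$, then $N_\flat$ has a negative eigenvalue.

(b) If $\kappa>\kappa_c$, there is an attractor $\mathcal A_\circ$ on which every orbit is periodic, with angular frequency
$$\frac{\varsigma^2}{2n}\sqrt{\kappa^2/\kappa_c^2-1}.$$
On $\mathcal A_\circ$ the hidden layer has rank two, and
$$\frac{R}{\min_\Xi R}=\sqrt{\frac{2n\kappa^2}{(n+1)(1+\kappa^2)}}>1 .$$
In particular, no implicit regularizer exists.

On $\mathcal A_\circ$, TD maintains a second feature that the value function does not need, and its neurons rotate forever. Above the threshold, Theorem 4.1 and Corollary 3.5(a) also give a sharp condition on the learning rate. From a wide Gaussian initialization, with high probability, the weights converge if and only if $\sum_t\eta_t^2<\infty$.

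In a linear network this rotation is a symmetry of the model. The last theorem shows that the phenomenon does not depend on that symmetry.

**Theorem 4.3.** Let $\sigma$ be smooth with $\sigma(0)=0\ne\sigma'(0)$, for example tanh or GeLU. Fix $m\ge2$, and consider the cycle problem with $\kappa>\kappa_c$ and $\varepsilon$ sufficiently small.

(a) $F$ has an attractor containing no zero of $F$, so no implicit regularizer exists.

(b) Let $\beta\le1/2$. For every initialization in a nonempty open set, with high probability, $V(\theta^t)\to v$ and $\theta^t$ does not converge.

(c) For $\sigma=\tanh$, in the setting of (b) and with high probability, every nonempty open set of inputs contains a point at which the prediction does not converge.

The three theorems are proved in Appendix B.

## 5. Conclusion

We determined how the comparator of the subspace analysis moves. Its drift contains a Lie-bracket term that can overcome sharpness reduction. On-policy TD therefore has no implicit regularizer in general, and it may have no stable rest point.

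Our results concern finite chains, smooth models and nonsingular tangent kernels. We proved that $\mathcal A_\circ$ attracts locally, but not that it captures almost every initialization. For nonlinear activations, we treated small value functions and an open set of initializations. ReLU networks and off-policy sampling remain to be studied.

## A. Details of Section 3

The proofs of Proposition 3.3 and Theorem 3.4 do not use the identity $X=J^\top$. They apply to recursion (1) for any smooth $X$ such that $K=JX$ is symmetric positive definite on $\Xi$. We use this generality once, in Appendix B.1.

### A.1. Proof of Theorem 3.4

Choose $\rho$ so that the coordinates of Proposition 3.3 cover the closed $3\rho$-neighborhood of $\mathcal C$. Choose $\bar\eta$ so that every step from $\mathcal U$ has length at most $\rho$. We decrease both below. The condition on the learning rates gives
$$\eta_k\le e^{2\bar\eta(T_j-T_k)}\eta_j\qquad(k\le j).\tag{8}$$

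For smooth $f$, write $b_f=Df\,X$. Since $\zeta_t=\xi_t+O(\|z_t\|)$, Taylor's theorem gives
$$f(\theta^{t+1})-f(\theta^t)=\eta_tb_f(\theta^t)\zeta_t+\tfrac12\eta_t^2D^2f[X\xi_t,X\xi_t]\big|_{\theta^t_*}+O(\eta_t^2\|z_t\|+\eta_t^3).\tag{9}$$
For $f=\Pi$, the second-order term vanishes, because $\Pi$ does not depend on $z$.

Next let $f=\mathcal Q_{\theta_*}(zz^\top)$, where $\mathcal Q$ is a smooth family of linear maps. The second-order term is then $\eta_t^2\mathcal Q(\xi_t\xi_t^\top)$. Both $Df$ and $X(\theta)-X(\theta_*)$ are $O(\|z\|)$, so
$$b_f\zeta=\mathcal Q(\zeta z^\top+z\zeta^\top)+O(\|z\|^2\|\zeta\|).\tag{10}$$

**Step 1: the range component.** Let $\ell=z^\top K(\theta_*)z$ and $h_t=(\ell(\theta^t)+\eta_t)^{1/2}$. By (4) and (10), for small $\rho$,
$$b_\ell Ae=2z^\top KAKz+O(\|z\|^3)\ge2c\,\ell .$$
Concavity of the square root and (9) give
$$h_{t+1}\le(1-c\eta_t)h_t+\frac{\eta_t}{2h_t}b_\ell\big(\xi_t-(\hat A_t-A)e\big)+C\eta_t^{3/2}.\tag{11}$$
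We have $\|b_\ell\|\le Ch_t$, $h_t\ge\eta_t^{1/2}$ and $|h_{t+1}-h_t|\le C\eta_t$. Hence the coefficients of $\xi_t$ and $\hat A_t-A$ in (11) are $O(\eta_t)$, and they change by $O(\eta_t^{3/2})$ per step.

For each $k$, let $l$ be the first index with $T_l-T_k\ge1$. Apply Lemma C.1 on $[k,l)$ with $y=\eta_k^{-1/10}$. All partial sums of the noise in (11) are then $O(\eta_k^{2/5})$. Unrolling (11) and summing by parts gives
$$h_j\le e^{-c(T_j-T_k)}h_k+C\eta_k^{2/5}\qquad(k\le j\le l).$$
Chain these windows and use (8), with $\bar\eta$ small compared with $c$. Up to and including the first exit from $\mathcal U$, we obtain
$$h_j\le\bar h_j:=C\big(d_0e^{-cT_j}+\eta_j^{2/5}\big).\tag{12}$$
This proves the first bound in (5).

**Step 2: the kernel component.** Define the corrected comparator
$$\Psi(\theta)=\theta_*-\mathcal B\big(G\mathcal L^{-1}(zz^\top)\big),$$
with coefficients evaluated at $\theta_*$. By (4) and (10), $b_\Psi=O(\|z\|)$ and
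$$b_\Psi Ae=\mathcal B(Gzz^\top)-\mathcal B\big(G\mathcal L^{-1}\mathcal L(zz^\top)\big)+O(\|z\|^3)=O(\|z\|^3).$$
Therefore (9) becomes
$$\Psi(\theta^{t+1})-\Psi(\theta^t)=\eta_t^2F(\theta^t_*)+\mathrm I_1+\mathrm I_2+\mathrm I_3+\mathrm I_4,$$
where
$$\mathrm I_1=\eta_tb_\Psi\xi_t,\qquad \mathrm I_2=-\eta_tb_\Psi(\hat A_t-A)e,$$
$$\mathrm I_3=-\eta_t^2\mathcal B\big(G\mathcal L^{-1}(\xi_t\xi_t^\top-\Sigma)\big),\qquad \mathrm I_4=O(\eta_th_t^3).$$

For each $k$, now let $l\le\infty$ be the first index with $\tau_l-\tau_k\ge1$. Under (12), the noise coefficients in $\mathrm I_1,\mathrm I_2,\mathrm I_3$ are $O(\eta_t\bar h_t)$. Those in $\mathrm I_2$ and $\mathrm I_3$ change by $O(\eta_t^2\bar h_t)$ per step; for $\mathrm I_2$ this uses that $b_\Psi$ and $e$ both vanish on $\Xi$. No such bound is needed for the martingale term $\mathrm I_1$.

Summing over $[k,l)$,
$$\sum\eta_t^2\bar h_t^2\le C\eta_k^{4/5},\qquad \sum\eta_t^2\bar h_t\le C\Delta_k,\qquad \sum\eta_t\bar h_t^3\le C\Delta_k .$$
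Lemma C.1, with $y=\eta_k^{-1/10}$, now bounds every partial sum of $\mathrm I_1+\dots+\mathrm I_4$ by $C\Delta_k$. Also $\|\Psi(\theta^t)-\theta_*^t\|\le C\bar h_t^2$. This proves the second bound in (5) on one window, and adding windows proves it in general. A union bound over $k$ gives the stated probability.

Finally, the flow satisfies the Euler recursion with steps $\eta_t^2$ and local error $O(\eta_t^4)$. The field $F$ is Lipschitz on compact subsets of $\Xi$. The discrete Gronwall inequality and (5) give (6). $\square$

### A.2. Proof of Corollary 3.5

On any fixed interval of the clock $T$, Lemma C.1 and Gronwall's inequality show that the iterates converge uniformly in probability to the mean ODE as $t_0\to\infty$. By the Markov property, we may therefore restart arbitrarily close to $\bar\theta$. The failure probability in Theorem 3.4, with $\bar t=\infty$, tends to zero.

(a) Take $\mathcal C=\{\bar\theta\}$. Here $\tau_\infty\to0$ as $t_0\to\infty$. So (5) keeps the iterates in $\mathcal U$ and shows that they form a Cauchy sequence with limit in $\Xi$.

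(b) Choose $r>0$ such that the closed $r$-neighborhood $\mathcal N$ of $\mathcal A$ in $\Xi$ is compact and lies in the basin. Let $\mathcal N'$ be a compact neighborhood of $\bar\theta$ in the basin. Let $\mathcal C$ be the closure of the forward orbit of $\mathcal N\cup\mathcal N'$. It is compact, and there is $L$ such that $\varphi_\tau(\mathcal C)$ lies within $r/2$ of $\mathcal A$ for all $\tau\ge L$.

Cut time into windows whose $\tau$-lengths lie in $[L,L+1]$. For small $d_0$ and large $t_0$, the errors in (5) and (6) on each window are below $\min(r,\rho)/4$. By induction, the iterates never leave $\mathcal U$, and the comparator ends every window in $\mathcal N$.

Since $\Delta_k\to0$, applying (6) from these endpoints over arbitrarily long fixed windows gives $\operatorname{dist}(\theta^t,\mathcal A)\to0$. Applying (6) along a convergent subsequence shows that the set of limit points is forward invariant.

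Near $\mathcal A$, the mean ODE satisfies $\dot\ell\le-2c\ell$ and $\|\dot\theta\|\le C\sqrt\ell$. It thus converges to a nearby point of $\Xi$, which proves the last claim of (b).

(c) Cover $\Xi$ by countably many compact sets. For each of them, restart Theorem 3.4 at every time at which the iterate lies in $\mathcal U$. The failure probabilities are summable. Hence, almost surely on the event $\theta^t\to\theta^\infty\in\Xi$, (5) holds after some restart. As $\tau_t\to\infty$, the displacement over a unit window tends to $F(\theta^\infty)$, which must therefore vanish. $\square$

## B. Details of Section 4

### B.1. Proof of Theorem 4.1

Let $E(y)=\begin{pmatrix}0&y^\top\\y&0\end{pmatrix}$. Then $Xy=E(y)U$, and
$$\sum_{s,s'}M_{ss'}DX_s[X_{s'}]=\operatorname{diag}(\operatorname{tr}M,\,M)\,U .$$
Applying $P_{\mathcal K}$ gives
$$F=HU,\qquad H=\begin{pmatrix}-\operatorname{tr}M&\lambda^\top\\ \lambda&-M\end{pmatrix},\qquad K\lambda=(\operatorname{tr}M)v+Mv.\tag{13}$$
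Differentiate $\alpha$ and $S$, and use the last equation to eliminate $Mv$. This yields the closed system
$$\dot\alpha=-\alpha\operatorname{tr}\Sigma+2\lambda^\top v,\qquad \dot S=-NS-SN^\top,\qquad N=M+v\lambda^\top/\alpha.\tag{14}$$
The map $\theta\mapsto(\alpha,S)$ is proper on $\Xi$. Hence the preimage of a linearly stable equilibrium of (14), if nonempty, is an attractor.

**(a)** The matrix $M$ is invertible by (3). So $HU=0$ forces $w_j=a_jM^{-1}\lambda$ for all $j$, which gives $S=0$ and $\lambda=Mv/\alpha$. The first row of $HU=0$ then gives $\alpha=\alpha_\flat$. Conversely, on $\Xi_\flat$ this $\lambda$ solves (13), and $HU=0$.

At $(\alpha_\flat,0)$ we have $N=N_\flat$, and the linearization of (14) is block triangular. Its $S$-block is stable under the hypothesis. On $S=0$,
$$\dot\alpha=\alpha\operatorname{tr}\Sigma\;\frac{\alpha_\flat^2-\alpha^2}{\alpha^2+\|v\|^2},$$
so the remaining block is stable too.

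**(b), boundedness.** From $K\succeq\alpha I$ and $K\succeq vv^\top/\alpha$ we get
$$\alpha\|K^{-1}v\|^2\le v^\top K^{-1}v\le\alpha .$$
By Lemma C.2, $\lambda^\top v$ is therefore bounded on $\Xi$. Along the flow,
$$\frac{d}{d\tau}\|U\|_F^2=-\operatorname{tr}(\Sigma K)+4\lambda^\top v\le-c\|U\|_F^2+C .$$
Thus there is an attractor whose basin is all of $\Xi$. Corollary 3.5 gives boundedness and $V(\theta^t)\to v$.

For $\beta\le1/2$ the bound does not depend on $t_0$, so $\eta_t|\delta_t|<1$ for all $t$ once $t_0$ is large. Since $U^{t+1}=(I+\eta_tE(\zeta_t))U^t$, every $U^t$ then has rank $n+1$.

**(b), non-convergence.** Let $H_\flat$ be the value of $H$ on $\Xi_\flat$. The surjection $(a,w)\mapsto w-av/\alpha_\flat$ intertwines $H_\flat$ with $-N_\flat$. Hence $e^{H_\flat}$ has spectral radius greater than one.

Let $k_i$ be the first index with $\tau_{k_i}\ge i$. Let $\Gamma_i$ be the ordered product of the matrices $I+\eta_tE(\zeta_t)$ over $k_i\le t<k_{i+1}$, so that $U^{k_{i+1}}=\Gamma_iU^{k_i}$.

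To find the limit of $\Gamma_i$, append to $\theta$ a matrix variable $\Gamma$ on which $V$ does not depend, and put $Xy=(E(y)U,E(y)\Gamma)$. The kernel $K=JX$ is unchanged, and (2) gives the drift $(HU,H\Gamma)$. Apply Theorem 3.4 to this system, restarted at each $k_i$ from $\Gamma=I$, with
$$\mathcal C=\Xi_\flat\times\{e^{\tau H_\flat}:0\le\tau\le2\}.$$
The failure probabilities are summable in $i$. On the event $\operatorname{dist}(\theta^t,\Xi_\flat)\to0$, the starting points approach $\Xi_\flat\times\{I\}$. So (6) gives $\Gamma_i\to e^{H_\flat}$ almost surely on that event.

If every $U^{k_i}$ has full row rank, Lemma C.3 then makes $U^{k_i}$ unbounded. This contradicts the compactness of $\Xi_\flat$. Hence, with high probability, the distance to $\Xi_\flat$ does not tend to zero. By part (a) and Corollary 3.5(c), $\theta^t$ does not converge.

**(c)** Initially $UU^\top=\sqrt m\,I+O_P(1)$. In particular $e=O_P(1)$, and $U$ has full row rank with probability tending to one.

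Fix a small $c_1>0$. While $\|UU^\top-\sqrt mI\|\le c_1\sqrt m$, we have $\|K-2\sqrt mI\|\le2c_1\sqrt m$. The mean ODE then satisfies
$$\frac d{dt}\|e\|^2=-2e^\top KAe\le-c\sqrt m\,\|e\|^2 .$$
During this time $UU^\top$ moves by at most $C\sqrt m\int\|e\|\,dt=O_P(1)$. So, with probability tending to one, the condition never fails. Then $e\to0$ exponentially and $U$ converges. $\square$

### B.2. Proof of Theorem 4.2

The matrix $M$ is linear in $\Sigma$ and is unchanged when $K$ is scaled. By rescaling weights and time, we may assume $\|v\|=1$ and $\Sigma=2I$. The true $\Sigma$ is $\varsigma^2I/n$, so rates are multiplied by $\varsigma^2/(2n)$ at the end.

Let $\mathcal E$ be the plane spanned by the first cosine and sine harmonics. Both $A$ and $A^\top$ preserve $\mathcal E$. Choose an orthonormal basis of $\mathcal E$, starting with $v$, in which
$$A_1:=A|_{\mathcal E}=\omega_1M_1,\qquad M_1=\begin{pmatrix}1&-\kappa\\ \kappa&1\end{pmatrix},\qquad \omega_1=\frac{1-\gamma\cos(2\pi/n)}{n}.$$

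Suppose $S$ is supported on $\mathcal E$, so that $K=K_1\oplus\alpha I$. The identity $\mathcal L(K^{-1})=A+A^\top$, applied to each harmonic, shows that $M$ is block diagonal and $M|_{\mathcal E}=M_1$. On an eigenvector of $A$ in the complexification of $\mathcal E^\perp$, with eigenvalue $\omega$, the matrix $M$ acts as $\omega/\operatorname{Re}\omega$. It follows that $\lambda\in\mathcal E$, and that (14) keeps $S$ supported on $\mathcal E$.

**(a)** Here $\alpha_\flat^2=1/n$. The eigenvalues of $N_\flat$ on $\mathcal E^\perp$ have real part one, and
$$N_\flat|_{\mathcal E}=\begin{pmatrix}n+1&(n-1)\kappa\\ \kappa&1\end{pmatrix}.$$
This block has positive trace and determinant $n+1-(n-1)\kappa^2$. Together with Theorem 4.1(a), this proves the claim.

**(b), Step 1: an equilibrium of (14).** Put $S=gg^\top$, so that $\dot g=-Ng$. For $g=(g_1,g_2)\in\mathcal E$ with $g_2>0$, introduce
$$q=\kappa^{-2},\qquad x=-\kappa g_1/g_2,\qquad y=g_2^2,\qquad \Lambda=\lambda_1/\alpha,\qquad l=\frac{\lambda^\top g}{\alpha\kappa g_2}.$$
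System (14) and the equation $K_1\lambda=(n+1,\kappa)^\top$ become
$$\dot\alpha/\alpha=2(\Lambda-n),\qquad \dot y/y=2(x-1),\qquad q\dot x=l-1-qx^2,\tag{15}$$
$$(1+\alpha^2)\Lambda-\alpha yxl=n+1,\qquad \alpha^2l+q\alpha^2\Lambda x+\alpha yl=1.\tag{16}$$
Their equilibrium is
$$x=1,\qquad \Lambda=n,\qquad l=1+q,\qquad \alpha^2=\frac2{(n+1)(1+q)},\qquad b_1:=\alpha yl=n\alpha^2-1 .$$
It has $y>0$ exactly when $\kappa>\kappa_c$. Denote it by $(\alpha_\circ,S_\circ)$, and let $\mathcal A_\circ$ be its preimage in $\Xi$.

On $\mathcal A_\circ$, both $UU^\top$ and $\sum_jw_jw_j^\top$ have rank two. In particular, $\mathcal A_\circ$ is nonempty for $m\ge2$. Moreover, $\operatorname{tr}K=n\alpha+(1+b_1)/\alpha=2n\alpha$ there, while $\operatorname{tr}K=2\sqrt n$ on $\Xi_\flat$. This gives the stated ratio.

**Step 2: the motion on $\mathcal A_\circ$.** On this set $H$ equals a constant matrix $H_\circ$, and $UU^\top$ is constant. So $e^{\tau H_\circ}$ preserves the two-dimensional range of $U$ and an ellipse in it. Since $F\ne0$ by Theorem 4.1(a), $H_\circ$ has eigenvalues $\pm i\nu$ on that range, with $\nu>0$.

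The trace of $H_\circ$ on $\mathbb R\oplus\mathcal E$ is $-(n+2)$. Its characteristic polynomial there therefore satisfies
$$(\varrho+n)\big((\varrho+1)^2+\kappa^2\big)-\|\lambda\|^2(\varrho+1)=(\varrho+n+2)(\varrho^2+\nu^2).$$
Setting $\varrho=-1$ gives $\nu^2=\kappa^2/\kappa_c^2-1$. We also see that $H_\circ$ is invertible.

It remains to prove that $(\alpha_\circ,S_\circ)$ is linearly stable. The linearization of (14) preserves the tangent spaces of the nested invariant manifolds $\{S=gg^\top,\ g\in\mathcal E\}$ and $\{S=gg^\top,\ g\in\mathbb R^n\}$. We check the three resulting diagonal blocks.

**Step 3: perturbations within $\mathcal E$.** At the equilibrium, put
$$h=\frac q{1+q},\qquad b_2=nq\alpha^2,\qquad b_3=2h(1-b_2).$$
By (16), $\alpha^2l+b_1+b_2=1$. Hence $\alpha^2,b_1,b_2\in(0,1)$ and $b_3>0$.

Consider an eigenvalue $2\varrho$, and write $p_1=\delta\alpha/\alpha$ and $p_2=\delta y/y$ for its eigenvector. Linearizing (15) gives
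$$\delta\Lambda=\varrho p_1,\qquad \delta x=\varrho p_2,\qquad \delta l/l=2h\varrho(1+\varrho)p_2 .$$
In particular, $(p_1,p_2)\neq0$. Linearizing (16) gives
$$[(1+\alpha^2)\varrho+2+b_1]\,p_1-b_1(1+\varrho)(1+2h\varrho)\,p_2=0,$$
$$[b_2\varrho/n+2-b_1]\,p_1+[b_3\varrho(1+\varrho)+b_2\varrho+b_1]\,p_2=0 .$$
The determinant is a cubic $\sum_ic_i\varrho^i$ with positive coefficients. Expanding it shows that
$$c_0=4b_1,\qquad c_1>2b_1,\qquad c_3=(1+\alpha^2)b_3+\frac{2hb_1b_2}{n},$$
$$c_2>(3+\alpha^2)b_3+2hb_1>2c_3 .$$
Thus $c_1c_2>c_0c_3$. By the Routh–Hurwitz criterion, $\operatorname{Re}\varrho<0$.

**Step 4: perturbations of $g$ in $\mathcal E^\perp$.** Complexify, and let $d$ be an eigenvector of $A$ orthogonal to $\mathcal E$, with eigenvalue $\omega$. Perturbing $g$ by $d$ changes the $(\mathcal E^\perp,\mathcal E)$ block of $K$ by $dg^\top$. Let $\delta M$ be the corresponding block of the change in $M$.

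Differentiate $GM+MG^\top=2G$, and use $2I-M_1=A_1^\top/\omega_1$. This gives
$$\alpha A\,\delta M+\delta M\,K_1A_1^\top=\omega\Big(\frac1{\omega_1}-\frac1{\operatorname{Re}\omega}\Big)dg^\top A_1^\top .$$
Its unique solution is
$$\delta M=\Big(\frac1{\omega_1}-\frac1{\operatorname{Re}\omega}\Big)dg^\top Q^{-1},\qquad Q=\alpha A_1^{-\top}+K_1/\omega .$$
The $\mathcal E^\perp$-component of the linearized equation is $\dot d=-Md-\delta M\,g$. Its eigenvalue therefore has real part
$$-1-\Big(\frac1{\omega_1}-\frac1{\operatorname{Re}\omega}\Big)\operatorname{Re}\big(g^\top Q^{-1}g\big).\tag{17}$$

The Hermitian part of $Q$ is positive definite, so $\operatorname{Re}(g^\top Q^{-1}g)>0$. Every higher harmonic has $\operatorname{Re}\omega>\omega_1$, which makes (17) negative.

For the constant mode, $\omega$ is real. With $f=Q^{-1}g$, the inequality $K_1\succ gg^\top$ gives $g^\top f=f^\top Qf>(g^\top f)^2/\omega$. Hence $g^\top f<\omega$, and (17) is again negative.

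**Step 5: the remaining perturbations of $S$.** The term $(\delta N)gg^\top+gg^\top(\delta N)^\top$ is tangent to the rank-one matrices. Modulo that tangent space, the linearization is $\delta S\mapsto-N\delta S-\delta SN^\top$.

Its eigenvalues are the negatives of sums of two eigenvalues of $N$ on $\mathbb R^n/\mathbb Rg$. Since $Ng=0$, the latter are $\operatorname{tr}(N|_{\mathcal E})=n+2$ and the eigenvalues of $M|_{\mathcal E^\perp}$. All have positive real part.

Thus $\mathcal A_\circ$ is an attractor without zeros of $F$. $\square$

### B.3. Proof of Theorem 4.3

**(a)** Substitute $\theta=\sqrt\varepsilon\,\tilde\theta$. The drift in $\tilde\theta$ is that of the network with activation $\sigma_\varepsilon(y)=\sigma(\sqrt\varepsilon y)/\sqrt\varepsilon$, the fixed target $v/\varepsilon$, and the same $A$ and $\Sigma$. As $\varepsilon\to0$, we have $\sigma_\varepsilon(y)\to\sigma'(0)y$, with all derivatives, on compact sets. The factor $\sigma'(0)$ only rescales time and the target, so Theorem 4.2 applies to the limiting model.

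Let $\mathcal V$ be a quadratic Lyapunov function for the stable equilibrium $(\alpha_\circ,S_\circ)$, regarded as a function of $\tilde\theta$. For small $r$, the set $\{\mathcal V\le r\}$ is compact. On its intersection with the limiting solution set, three conditions hold:

- $K\succ0$;
- $F\ne0$;
- $\langle\nabla\mathcal V,F\rangle<0$ wherever $\mathcal V=r$.

Formula (2) is continuous in $(\tilde\theta,\varepsilon)$. By compactness, the same conditions hold on $\mathcal R=\{\mathcal V\le r\}\cap\Xi$ for small $\varepsilon$. The implicit function theorem shows that $\mathcal R$ is nonempty. Hence $\bigcap_{\tau\ge0}\varphi_\tau(\mathcal R)$ is an attractor without zeros of $F$.

**(b)** This follows from (a) and Corollary 3.5(b),(c).

**(c)** Write $V_s=\sum_j\psi_s(u_j)$, with $\psi_s(a,w)=a\sigma_\varepsilon(w_s)$. Each neuron obeys
$$\dot u_j=-\sum_{s,s'}M_{ss'}\nabla^2\psi_s(u_j)\nabla\psi_{s'}(u_j)+\sum_s\lambda_s\nabla\psi_s(u_j),$$
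where $\lambda$ is the multiplier produced by $P_{\mathcal K}$. We have $\nabla\psi_s(0)=0$. For small $r$ and $\varepsilon$, the quantities $M$, $\lambda$ and $\nabla^2\psi_s$ are uniformly close to their values for the linear network on $\mathcal A_\circ$. So $\|\dot u_j-H_\circ u_j\|$ is at most an arbitrarily small multiple of $\|u_j\|$. Since $H_\circ$ is invertible,
$$\|\dot u_j\|\ge c\|u_j\|\qquad\text{on }\mathcal R.\tag{18}$$

Suppose the predictions converge on a nonempty open set of inputs. By analyticity, all limit points of $\theta^t$ represent the same function. This function is nonzero because $v\ne0$. By Corollary 3.5(b), the limit points contain a forward orbit in $\mathcal R$.

The functions $x\mapsto\tanh(w^\top x)$, for nonzero vectors $w$ that are distinct up to sign, are linearly independent (Sussmann, 1992). Hence there is $\bar w\ne0$ such that, at every time on this orbit, some $w_j$ equals $\bar w$ or $-\bar w$. One index and one sign occur at uncountably many times. The orbit is analytic in $\tau$, so that $w_j$ is constant.

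By (18), $|\dot a_j|\ge c\|\bar w\|$ at all times. This is impossible in the compact set $\mathcal R$. $\square$

## C. Supporting Lemmas

**Lemma C.1.** Let $\chi_t$ be one of $\xi_t$, $\hat A_t-A$ and $\xi_t\xi_t^\top-\Sigma$. Let $L_t$ be $\mathcal F_t$-measurable linear maps into a fixed Euclidean space. Fix $k<l\le\infty$, deterministic numbers $\bar L_t$, and $y\ge1$. With probability at least $1-Ce^{-y^2}$,
$$\Big\|\sum_{t=k}^{j-1}L_t\chi_t\Big\|\le Cy\Big(\sum_{t=k}^{l-1}\bar L_t^2\Big)^{1/2}+C\sum_{t=k}^{j-2}\|L_{t+1}-L_t\|$$
for every $j\le l$ such that $\|L_t\|\le\bar L_t$ on $[k,j)$. For $\chi_t=\xi_t$, the last term can be omitted.

*Proof.* The function $\bar\chi(s)=\mathbb E[\chi_t\mid s_t=s]$ has $\mu$-mean zero. By irreducibility, the equation $f-Pf=\bar\chi$ has a solution, and we take $f=0$ when $\chi_t=\xi_t$. Then $m_t=\chi_t-f(s_t)+f(s_{t+1})$ is a bounded martingale difference.

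Apply the maximal Azuma–Hoeffding inequality to each coordinate of $\sum_t\mathbb I\{\|L_t\|\le\bar L_t\}L_tm_t$. Sum the remaining terms $L_t(f(s_t)-f(s_{t+1}))$ by parts. The two boundary terms are absorbed by the first term of the bound. $\square$

**Lemma C.2.** For fixed $A$ and $\Sigma$, the matrix $M$ is bounded uniformly over all $K\succ0$.

*Proof.* Let $Z=\mathcal L^{-1}(\Sigma)$, so that $M=AKZ$. Choose $c_0$ with $\Sigma\preceq c_0(A+A^\top)=\mathcal L(c_0K^{-1})$. Then $0\preceq Z\preceq c_0K^{-1}$.

In an orthonormal eigenbasis of $K$ with nondecreasing eigenvalues, this gives $|(KZ)_{ij}|\le c_0$ for $i\le j$. So $KZ$ is a bounded matrix plus a nilpotent matrix $L$. By (3), $AL+L^\top A^\top$ is bounded.

The nilpotent matrices of norm one form a compact set. It therefore suffices to show that a nilpotent $L$ is zero whenever $AL$ is antisymmetric. In that case, $L^2x=0$ implies
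$$(Lx)^\top A(Lx)=-x^\top AL^2x=0,$$
and hence $Lx=0$. Thus $\ker L^2=\ker L$, which forces $L=0$. $\square$

**Lemma C.3.** Suppose $\Gamma_i\to\Gamma$, and $\Gamma$ has spectral radius greater than one. For every large $i_0$, there is $x$ such that $\|\Gamma_i\cdots\Gamma_{i_0}x\|\to\infty$.

*Proof.* Split $x=x_++x_-$ according to the eigenvalues of $\Gamma$ of modulus greater than one and at most one. Choose $\epsilon>0$ and norms on the two parts such that
$$\|\Gamma x_+\|\ge(1+3\epsilon)\|x_+\|,\qquad \|\Gamma x_-\|\le(1+\epsilon)\|x_-\| .$$
Use the maximum of these norms on the whole space. Once $\|\Gamma_i-\Gamma\|\le\epsilon$, the matrix $\Gamma_i$ preserves the cone $\{\|x_+\|\ge\|x_-\|\}$ and expands $\|x_+\|$ on it by a factor of at least $1+2\epsilon$. $\square$
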